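\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\Pb}{\bar\Phi}

\title{Boundary FDR under Gaussian dependence:\\ complete failure, and conditions for control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Support Line (SL) procedure and its adaptive variants bound the probability that the last rejection is false, called the boundary FDR, when the $p$-values are independent. Simulations have suggested that several of them, like the Benjamini--Hochberg procedure, also tolerate positively correlated one-sided $z$-tests. We show that no such guarantee exists, even up to a constant factor. At every nominal level $q$, the worst-case boundary FDR of SL, two-stage SL and Storey-adjusted SL over Gaussian models with nonnegative correlations equals one. We then show that the failure requires near-collinearity. If the null statistics have variance inflation factors at most $\kappa^2$, the boundary FDR of SL and two-stage SL is $O(\kappa q\log\frac{1}{\kappa q})$ for small $\kappa q$, for any number of tests, any signals, and correlations of either sign. If the correlation matrix is also well conditioned, the exact bounds known under independence hold up to an error that vanishes uniformly in the signals.
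\end{abstract}

\section{Introduction}

A scientist who follows up a list of discoveries one at a time needs each of them to be credible. The false discovery rate (FDR) describes only the average entry on the list. The boundary FDR (bFDR) is the probability that the weakest entry is false, and the Support Line (SL) procedure controls it for independent $p$-values \cite{SXF,XSF}. Mostow and Xiang \cite{MX} extended this guarantee to more powerful procedures that estimate the number of true nulls.

Test statistics are rarely independent. The Benjamini--Hochberg procedure (BH, \cite{BH}) owes much of its use to the fact that it remains valid for one-sided Gaussian tests with nonnegative correlations \cite{BY}. In equicorrelated Gaussian simulations, Mostow and Xiang found that two-stage SL and a suitably tuned Storey adjustment are similarly robust. They asked which forms of dependence preserve bFDR control.

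In this paper, we answer that question for Gaussian statistics in three parts.
\begin{enumerate}
\item Positive correlation gives no protection. At any nominal level, the last rejection can be false with probability arbitrarily close to one (Theorem \ref{thm:neg}).
\item Protection comes from each null statistic having some noise of its own. Under this condition the bFDR has a finite-sample bound that does not depend on the number of tests, whatever the signs of the correlations (Theorem \ref{thm:free}).
\item If the dependence is also weak, the procedures keep their nominal guarantees asymptotically, with no condition on the strength of the signals (Theorem \ref{thm:asy}).
\end{enumerate}

\section{Background}

\subsection{Boundary FDR and the SL procedures}

A \emph{Gaussian model} consists of $X\sim N(\mu,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is a positive definite correlation matrix and every $\mu_i\ge0$. We test $H_i:\mu_i=0$ using $p_i=\Pb(X_i)$. Here $\Pb$ is the standard normal upper tail, $\phi$ is the density, and $z(t)\coloneqq\Pb^{-1}(t)$. The set of true nulls is $\mathcal H_0$, its size is $m_0\ge1$, and $\pi_0=m_0/m$. We write $\|\Sigma\|$ for the largest eigenvalue.

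Each procedure has a \emph{slope} $\gamma$ and a \emph{cap} $\bar t$. It rejects $\{i:p_i\le\tau\}$, where $\tau$ is the largest maximizer of
\begin{equation}\label{eq:obj}
\gamma\,\#\{i:p_i\le t\}-t,\qquad 0\le t\le\bar t .
\end{equation}
Either $\tau=0$, or $\tau=p_i$ for an index $i$ that we call the \emph{boundary}. The error criterion is
\[
\bFDR\coloneqq\P(\tau=p_i\text{ for some }i\in\mathcal H_0).
\]
At level $q\in(0,1)$ the procedures are as follows.
\begin{itemize}
\item \textbf{SL:} $\gamma=q/m$ and $\bar t=1$. Its threshold is denoted $\tau_1$ and its number of rejections $R_1$.
\item \textbf{Two-stage SL (TSSL):} $\gamma=q/\max\{m-R_1,1\}$ and $\bar t=1$.
\item \textbf{Storey$(\lambda)$}, for $q\le\lambda<1$: $\gamma=q(1-\lambda)/(1+\#\{i:p_i>\lambda\})$ and $\bar t=q$. The Adaptive Storey procedure picks $\lambda$ from a grid using the data.
\end{itemize}
Under independence, their bFDRs are at most $\pi_0q$, $q/(1-q)$ and $q$, respectively \cite{SXF,MX}.

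\subsection{Earlier results under dependence}

The closest work is that of Li, Zhen and Deng \cite{LZD}. They compute the exact worst-case bFDR of SL under positive regression dependence (PRDS), and it tends to one as $m$ grows. Their construction places all non-null $p$-values just below the smallest null $p$-value. A Gaussian signal has a fixed mean and depends linearly on the noise, so it cannot be placed in this way, and their result leaves the Gaussian model open.

For $m=2$, SL is valid under PRDS \cite{MIX}. Conformal and compound $p$-values are studied in \cite{GRX,ZBI}, and a closed testing method for arbitrary dependence is given in \cite{ZZZR}.

For BH, Gaussianity is itself a strong safeguard. Although BH can exceed its level under general correlation \cite{Dob,Lei}, Wei \cite{Wei} proved that its FDR is $O(q\log(1/q))$ in every Gaussian model. Theorem \ref{thm:neg} shows that neither this result nor that of \cite{BY} has an analogue for SL.

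\section{The bFDR in Gaussian models}

\paragraph{Failure under positive correlation.} Our main result is the following. All proofs are in Section \ref{sec:proofs}.

\begin{thm}\label{thm:neg}
Let $q,\varepsilon\in(0,1)$, and let $\mathcal L\subset[q,1)$ be a finite nonempty set.
\begin{enumerate}
\item[(a)] There is a Gaussian model with all $\Sigma_{ij}\ge0$, $\pi_0\ge1-\varepsilon$ and $\|\Sigma\|\le\varepsilon m$ in which, with probability at least $1-\varepsilon$, SL and every Storey$(\lambda)$ with $\lambda\in\mathcal L$ have a true null at the boundary.
\item[(b)] There is a Gaussian model with all $\Sigma_{ij}\ge0$ in which $\bFDR(\textnormal{TSSL})\ge1-\varepsilon$.
\end{enumerate}
\end{thm}

Part (a) covers Adaptive Storey on any fixed finite grid, whatever its stopping rule. Since $q$ is arbitrary, no fixed reduction of the level repairs any of these procedures. The bound on $\|\Sigma\|$ shows that the average correlation can be arbitrarily small.

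The construction exploits the fact that \eqref{eq:obj} is nearly flat around its maximum. We arrange the statistics in finely spaced sequences, or \emph{combs}, and the procedure stops at a place where teeth of all the combs nearly coincide. An algebraic identity among the combs forces null teeth to lie just past the non-null teeth at every such place.

\paragraph{A dimension-free bound.} Define $\kappa\ge1$ by
\[
\kappa^2\coloneqq\max_{i\in\mathcal H_0}(\Sigma^{-1})_{ii}=\max_{i\in\mathcal H_0}\frac1{\operatorname{Var}(X_i\mid X_{-i})}.
\]
This is the largest variance inflation factor among the nulls. Let $\Gamma(a)=a\{3+\log(1/a)\}$ for $a<1$, and $\Gamma(a)=1$ otherwise.

\begin{thm}\label{thm:free}
Let $q\le1/4$. Put $c_\Sigma=1$ if the null statistics are nonnegatively correlated with each other, and $c_\Sigma=2e$ otherwise. In every Gaussian model,
\begin{align*}
\bFDR(\textnormal{SL})&\le\Gamma(c_\Sigma\kappa\pi_0q),\\
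\bFDR(\textnormal{Storey}(q))&\le\Gamma(2c_\Sigma\kappa q),\\
\bFDR(\textnormal{TSSL})&\le2\Gamma(2c_\Sigma\kappa q).
\end{align*}
\end{thm}

If each statistic has an independent noise component of variance at least $\delta$, then $\kappa^2\le1/\delta$. The theorem therefore covers factor models with any number of factors and arbitrary loadings.

\begin{remark}
The analyst can enforce this condition without knowing $\Sigma$, by replacing $X$ with $\sqrt{1-\delta}\,X+\sqrt\delta\,\tilde Z$ for an independent $\tilde Z\sim N(0,I)$. Any target bFDR is then guaranteed, for all $m$, $\mu$ and $\Sigma$, by a level $q$ that depends only on the target and on $\delta$.
\end{remark}

The constants in Theorem \ref{thm:free} are conservative. The next bound grows slowly with $m$, but it is exact under independence.

\begin{proposition}\label{prop:log}
For $q\le1/2$, in every Gaussian model,
\[
\bFDR(\textnormal{SL})\le\pi_0q\Big\{1+\sqrt{(\kappa^2-1)\log(m/q)/\pi}\Big\}.
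\]
\end{proposition}

For example, with equicorrelation $0.25$ and $q=0.2$, the factor in braces is below $1.8$ for $m=64$ and below $2.3$ for $m=10^6$.

\paragraph{The nominal level under weak dependence.} When no direction carries much of the variance, the inflation disappears.

\begin{thm}\label{thm:asy}
Fix $q<1/2$ and $\lambda\in[q,1)$. Consider any sequence of Gaussian models with $m\to\infty$, $\liminf\pi_0>0$, $\kappa=O(1)$ and $\log\|\Sigma\|=o(\sqrt{\log m})$. Then
\begin{align*}
\bFDR(\textnormal{SL})&\le\pi_0q+o(1),\\
\bFDR(\textnormal{Storey}(\lambda))&\le q+o(1),\\
\bFDR(\textnormal{TSSL})&\le q/(1-q)+o(1).
\end{align*}
\end{thm}

The signals may be sparse or dense, weak or strong, and may change with $m$. One example is a collection of independent studies, each comparing a bounded number of equal-sized arms with a shared control. There $\kappa^2<2$ and $\|\Sigma\|$ is bounded. Shared controls are the source of dependence in the growth mindset data of \cite{MX}.

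\section{Discussion}

\paragraph{Scope of the counterexample.} The models in Theorem \ref{thm:neg} have very many tests and a nearly singular $\Sigma$, so they do not contradict the simulations in \cite{MX}. By Theorem \ref{thm:free}, near-singularity is unavoidable when $q$ is small. What the examples show is that a robustness guarantee for these procedures cannot rest on the signs of the correlations alone.

\paragraph{Marginal lfdr and bFDR.} Theorem 7.1 of \cite{MX} finds the limiting marginal local FDR at the TSSL threshold when the empirical cdf converges. Under dependence, the marginal local FDR need not give the probability that the last rejection is false. Lemma \ref{lem:window} below connects the two. If $\kappa$ is bounded, $\tau$ converges in probability to a constant in $(0,1)$, and $m\gamma$ converges in probability to a constant $\ell$, then $\bFDR\le\pi_0\ell+o(1)$.

\paragraph{Open questions.} We do not know the sharp dependence on $\kappa$ and $q$ in Theorem \ref{thm:free}. Our results also do not cover the lowest slope estimator of $\pi_0$.

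\section{Proofs}\label{sec:proofs}

The lemmas used in these proofs are collected in Section \ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:neg}}

We first allow a singular $\Sigma$ and let the model depend on two random parameters. Step 6 removes both features.

\paragraph{The construction.} Let $Z,W,U_1,\dots,U_J,\xi_1,\dots,\xi_K$ be independent standard normals, and let $\lambda^*=\max\mathcal L$. Choose constants in the following order.
\begin{enumerate}
\item An integer $J\ge1/\varepsilon$ with $(\lambda^*)^J\le\varepsilon$. Set $c_0=q(1-\lambda^*)/(3J)$.
\item $C\ge1$ such that $|Z|,|W|,|U_1|,\dots,|U_J|$ are all at most $C$ with probability at least $1-\varepsilon$.
\item $T\ge40C$, so large that $\theta\coloneqq T\phi(T/\sqrt2)/\sqrt2\le1/8$, that $\Pb((T/4-C)/\sqrt2)<q$, and that the two estimates in Step 2 hold.
\item $K$ so large that $\Xi\coloneqq\sqrt{2\log K}\ge20T/(c_0\varepsilon)$ and $\P(|\max_j\xi_j-\Xi|>1)\le\varepsilon$.
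\item An integer $L\ge180K^2/(c_0\varepsilon)$, which is also at least the sum of $\omega-\alpha$ over the weight-one combs below.
\end{enumerate}

A \emph{comb} is a family $Y(v)$, $\alpha\le v\le\omega$, of unit-variance Gaussian variables, with rational endpoints $\alpha,\omega$ and an integer weight $w$. We use the following $2+3K$ combs, where $1\le j\le K$ and $u=e^v/(1-e^v)$.
\begin{center}\small
\begin{tabular}{lllll}
\hline
Comb & $Y(v)$ & Endpoints & $w$ & Status\\
\hline
$a^\pm$ & $e^v\pm W$ & $e^\alpha\in[\frac T3,\frac T2]$, $e^\omega\in[2T,3T]$ & $L$ & non-null\\[2pt]
$b_j$ & $e^{v/2}-\xi_j$ & $e^{\alpha/2}-\Xi\in[\frac T3,\frac T2]$, $e^{\omega/2}-\Xi\in[2T,3T]$ & $1$ & non-null\\[2pt]
$c_j^\pm$ & $u\xi_j\pm\sqrt{1-u^2}\,W$ & $\alpha=-\lceil\log\Xi\rceil$, $\omega=-2$ & $1$ & null\\
\hline
\end{tabular}
\end{center}
On the null combs, $u$ runs from a value at most $1/(\Xi-1)$ to a value between $1/7$ and $1/6$.

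Let $n\to\infty$ through multiples of the denominators of all the endpoints, and put $\bar s=1/(Ln)$. Draw the parameters $\varrho\sim\text{Uniform}[1,2]$ and $s\sim\text{Uniform}[0,\bar s]$ independently of everything else. For comb $k$, let $s_k=s$ if it is non-null and $s_k=0$ if it is null. The test statistics are
\[
\frac{Z+Y_k(l/n)+s_k}{\sqrt2}\qquad\text{for integers }n\alpha_k\le l<n\omega_k,
\]
each repeated $w_k$ times, together with the nulls $U_1,\dots,U_J$, each repeated $r=\lfloor n\varrho L/\theta\rfloor$ times.

Given $(\varrho,s)$, these are jointly Gaussian with unit variances. The nulls have mean zero and the non-nulls have positive means. The shared term $Z/\sqrt2$ makes all correlations nonnegative. The combs contain at most $7Ln\le r$ statistics, so $\Sigma$ is block diagonal with blocks of size at most $m/J$. Hence $\|\Sigma\|\le\varepsilon m$ and $\pi_0\ge1-\varepsilon$.

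Let $\Omega$ be the event that the bounds in item 2 hold, $|\max_j\xi_j-\Xi|\le1$, and some $\Pb(U_i)$ exceeds $\lambda^*$. We also include the almost sure conditions that $W\ne0$ and that the $\xi_j$ are distinct. Then $\P(\Omega)\ge1-3\varepsilon$. In Steps 1--5, fix an outcome in $\Omega$ and one of the $1+|\mathcal L|$ procedures.

\paragraph{Step 1: the objective.} Define the \emph{height} of a statistic $X_i$ as $y=\sqrt2X_i-Z$. Its $p$-value is $G(y)\coloneqq\Pb((Z+y)/\sqrt2)$, and we put $g=-G'$. Every non-null has height above $T/4$, and $G(T/4)<q$. The $U_i$ have heights below $T/4$. So do the null combs with $\xi_j\le T$, which we drop from all sums over combs.

Each remaining $Y_k$ is strictly increasing. Let its \emph{phase} $\psi_k$ be the inverse function, extended by the constants $\alpha_k$ and $\omega_k$. Call comb $k$ \emph{active} at $y$ if $y$ lies strictly between its \emph{ends} $Y_k(\alpha_k)$ and $Y_k(\omega_k)$. For $y\ge T/4$, the number of statistics of height at least $y$ is
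\begin{equation}\label{eq:count}
N_s(y)=\sum_kw_k\big\{n\omega_k-\lceil n\psi_k(y-s_k)\rceil\big\}.
\end{equation}

Where they are active, the phases are the functions $a^\pm,b_j,c_j^\pm$ of Lemma \ref{lem:identity}. For active combs and $y\ge T/4$,
\begin{equation}\label{eq:der}
\frac1{3T}\le(a^\pm)'\le\frac3T,\qquad 0<b_j'\le\frac2\Xi,\qquad 0<(c_j^\pm)'\le\frac5T.
\end{equation}
The last bound holds because $1/(c_j^\pm)'=(1+u)(u\xi_j\mp u^2W/\sqrt{1-u^2})\ge y-2C$.

The slope of the procedure has the form $\gamma=\tilde q/(\nu_n+rJ')$. For SL, $\tilde q=q$, $J'=J$, and $\nu_n$ is the number of comb statistics. For Storey$(\lambda)$, $\tilde q=q(1-\lambda)$, $J'=\#\{i:\Pb(U_i)>\lambda\}\ge1$, and $\nu_n-1$ is the number of comb $p$-values above $\lambda$. Those $p$-values are all null, so in both cases \emph{$\gamma$ does not depend on $s$}. Each null comb crosses a given height at most twice, so $\nu_n/n$ has a limit $\nu\in[0,7L]$ that does not depend on $\varrho$. Therefore
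\begin{equation}\label{eq:beta}
\beta_n\coloneqq n\gamma\longrightarrow\beta\coloneqq\frac{\tilde q}{\nu+\varrho LJ'/\theta},\qquad c_0\theta\le\beta L\le\theta .
\end{equation}

Define the restricted maximum
\[
M_n(s)\coloneqq\max_{T/4\le y\le\infty}\{\gamma N_s(y)-G(y)\}.
\]
Every maximizer of \eqref{eq:obj} either attains $M_n(s)$ or sits at a statistic of height below $T/4$. All statistics of the second kind are null, so it suffices to study $M_n(s)$.

\paragraph{Step 2: localization.} Put $\Psi=\sum_kw_k(\omega_k-\psi_k)$, $d=-\Psi'$ and $D_\beta=\beta\Psi-G$, so that $D_\beta'=g-\beta d$. By \eqref{eq:der}, the weight-one combs contribute at most $15K/T\le L/T$ to $d$. With \eqref{eq:beta}, this gives
\[
\beta d\le\frac{7\theta}T\ \text{ on }[T/4,\infty),\qquad \beta d\ge\frac{2c_0\theta}{3T}\ \text{ on }(T/2+C,\,2T-C).
\]
The function $g$ decreases on $[T/4,\infty)$. Define the interval
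\[
I\coloneqq\Big\{y\ge T/4:\ \frac{c_0\theta}{2T}\le g(y)\le\frac{8\theta}T\Big\}.
\]
Since $g(T-Z\pm1)=(\theta/T)e^{\mp T/2-1/4}$, we have $I\subset[T-C-1,T+C+1]$ for large $T$.

The function $D_\beta$ increases strictly up to and slightly past the left end of $I$. It decreases strictly from slightly before the right end of $I$ until $2T-C$, and over this range it loses at least $c_0\theta/12$. Afterwards it gains at most $G(2T-C)\le e^{-(T-C)^2}$, which is less than $c_0\theta/12$ for large $T$. So all maximizers of $D_\beta$ on $[T/4,\infty]$ are interior points of $I$.

Both $D_{\beta_n}$ and $\gamma N_s-G$ converge to $D_\beta$, uniformly in $y$ and in $s\le\bar s$. For large $n$, their maximizers therefore lie in $I$ as well.

Let $j^*$ maximize $\xi_j$. The five combs $a^\pm,b_{j^*},c_{j^*}^\pm$ are active throughout $I$. For the first three this is immediate from the table. The last two reach a height $y\in I$ at a value of $u$ between $T/(2\Xi)$ and $2T/\Xi\le1/10$.

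\paragraph{Step 3: when $s=0$, all teeth can be aligned.} We show that, outside a set of $\varrho$ of measure at most $\varepsilon$,
\begin{equation}\label{eq:lower}
M_n(0)\ge\max D_{\beta_n}-o(1/n).
\end{equation}
At $y\in I$, call every active comb \emph{free}, except that $c_j^-$ is not free when $b_j,c_j^+,c_j^-$ are all active. Call $y$ \emph{regular} if it is not an end of a comb and the numbers $\psi_k'(y)$, for free $k$, are linearly independent over $\mathbb Q$.

An active comb with index $j$ has $\xi_j>y>|W|$. By Lemma \ref{lem:identity}(b), between consecutive ends each nontrivial rational combination of the free $\psi_k'$ is a nonzero analytic function. Hence only countably many points of $I$ are irregular.

If an irregular $y$ that is not an end maximizes $D_\beta$, then $\beta=g(y)/d(y)$. This excludes only countably many $\varrho$. If an end $y\in I$ maximizes $D_\beta$, then $d(y-)\le g(y)/\beta\le d(y+)$. Only weight-one combs have ends in $I$, so this confines $1/\beta$ to an interval of length at most $30K/(c_0\theta)$. By \eqref{eq:beta}, it confines $\varrho$ to an interval of length at most $30K/(c_0L)$. There are at most $6K$ such ends. Thus, outside a set of $\varrho$ of measure at most $180K^2/(c_0L)\le\varepsilon$, every maximizer of $D_\beta$ is regular. Fix such a $\varrho$.

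Let $y_n$ maximize $D_{\beta_n}$. It suffices to prove \eqref{eq:lower} along subsequences on which $y_n$ converges. The limit $y_*$ maximizes $D_\beta$, so it is regular, and all our functions are smooth near it. Uniformly for bounded $x$,
\begin{align*}
D_{\beta_n}(y_n+x/n)&=\max D_{\beta_n}+O(n^{-2}),\\
n\psi_k(y_n+x/n)&=n\psi_k(y_n)+x\psi_k'(y_*)+o(1).
\end{align*}
Write $e_k(y)=\lceil n\psi_k(y)\rceil-n\psi_k(y)\in[0,1)$. By \eqref{eq:count},
\[
\gamma N_0(y)-G(y)=D_{\beta_n}(y)-\gamma\sum_kw_ke_k(y).
\]

Fix $\eta\in(0,1/5)$. Kronecker's theorem says that a line whose direction has rationally independent coordinates is dense in the torus. By compactness, some bounded segment of the line $x\mapsto(x\psi_k'(y_*))_{k\text{ free}}$ is $\eta/10$-dense, and then so is every translate of that segment. For large $n$ we can therefore choose a bounded $x_n$ such that, at $y_n+x_n/n$,
\[
|e_{a^\pm}-3\eta|\le\eta/5,\qquad |e_k-\eta|\le\eta/5\ \text{ for every other free }k.
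\]
If $c_j^-$ is active but not free, Lemma \ref{lem:identity}(a) gives
\[
e_{c_j^-}\equiv e_{a^+}+e_{a^-}-e_{b_j}-e_{c_j^+}\pmod 1,
\]
so $e_{c_j^-}\in(3\eta,5\eta)$. Inactive combs have $e_k=0$. Hence $\sum_kw_ke_k\le5\eta(2L+3K)$. Since $\gamma=O(1/n)$ and $\eta$ is arbitrary, \eqref{eq:lower} follows.

\paragraph{Step 4: raising the non-null means gains almost nothing.} Take $s=\bar s$ and $y\in I$. Now put
\[
e_k=\lceil n\psi_k(y-s_k)\rceil-n\psi_k(y-s_k),\qquad\Delta_k=n\{\psi_k(y)-\psi_k(y-s_k)\}.
\]
Then
\begin{equation}\label{eq:expand}
N_{\bar s}(y)=n\Psi(y)+\sum_kw_k\Delta_k-\sum_kw_ke_k .
\end{equation}
Null combs have $\Delta_k=0$, and \eqref{eq:der} gives $0\le\Delta_{a^\pm}\le3/(LT)$ and $0\le\Delta_{b_j}\le2/(L\Xi)$.

Write $b,c^\pm$ for the combs with index $j^*$, and let $\Delta=\Delta_{a^+}+\Delta_{a^-}-\Delta_b$. Then $\Delta\le6/(LT)\le1/(L+1)$. By Lemma \ref{lem:identity}(a), the number
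\[
e_{a^+}+e_{a^-}-e_b-e_{c^+}-e_{c^-}-\Delta
\]
is an integer. If it is nonnegative, then $L(e_{a^+}+e_{a^-})\ge L\Delta$. If it is negative, then $e_b+e_{c^+}+e_{c^-}\ge1-\Delta\ge L\Delta$. In both cases $\sum_kw_ke_k\ge L\Delta$. This cancels the gain of the two heavy combs in \eqref{eq:expand} and leaves
\[
N_{\bar s}(y)\le n\Psi(y)+L\Delta_b+\sum_j\Delta_{b_j}\le n\Psi(y)+4/\Xi .
\]
Combining this with Step 2 and \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:gain}
M_n(\bar s)-M_n(0)\le4\gamma/\Xi+o(1/n).
\end{equation}

\paragraph{Step 5: the boundary is rarely non-null.} Call $s\in[0,\bar s]$ \emph{bad} if $M_n(s)$ is attained at the height of a non-null statistic. For all but finitely many $s$, no null has the same height as a non-null. At any other bad $s$, a small increase in $s$ raises the maximizing statistic at unit speed, without changing the number of statistics at or above it. Its height lies in $I$, so $M_n'(s)\ge c_0\theta/(2T)$ wherever the derivative exists.

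Since $M_n$ is nondecreasing, $\int_0^{\bar s}M_n'\le M_n(\bar s)-M_n(0)$. By \eqref{eq:gain} and \eqref{eq:beta},
\[
\limsup_{n\to\infty}\frac{|\{s\text{ bad}\}|}{\bar s}\le\frac{4\beta L}{\Xi}\cdot\frac{2T}{c_0\theta}\le\frac{8T}{c_0\Xi}\le\varepsilon .
\]

\paragraph{Step 6: conclusion.} Let $\mathcal E$ be the event that, for each of the $1+|\mathcal L|$ procedures, every maximizer of \eqref{eq:obj} is positive and is the $p$-value of null statistics only. Steps 1--5 and the reverse Fatou lemma give
\[
\limsup_n\P(\mathcal E^c)\le3\varepsilon+2(1+|\mathcal L|)\varepsilon .
\]
So there are fixed values of $n,\varrho,s$ for which $\P(\mathcal E^c)<(6+2|\mathcal L|)\varepsilon$.

Replace $X$ by $\mu+\sqrt{1-\delta}\,(X-\mu)+\sqrt\delta\,\tilde Z$, with $\tilde Z\sim N(0,I)$ independent. The new correlation matrix is positive definite, has nonnegative entries, and has norm at most $\|\Sigma\|$. Let $\delta\downarrow0$. Almost surely no original $p$-value lies in $\mathcal L\cup\{q\}$, so the slopes and the set of $p$-values below the cap are eventually unchanged. A rank that was not optimal before the perturbation is eventually not optimal after it. On $\mathcal E$, every boundary is therefore null for all small $\delta$. Fatou's lemma and a rescaling of $\varepsilon$ prove (a).

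For (b), take a model from (a) with $m$ tests and $\bFDR(\text{SL})>1-\varepsilon/2$. Append $m'$ non-null $p$-values equal to zero. With probability at least $1-qm^2/(m+m')$, every original $p$-value exceeds $qm/(m+m')$. In that case the first stage rejects exactly the $m'$ new hypotheses. The second stage then has slope $q/m$, and so it has the same threshold as SL on the original data. For large $m'$, this gives $\bFDR(\text{TSSL})>1-\varepsilon$. The optimal ranks in both stages are almost surely unique. Hence the inequality persists when the zeros are replaced by the $p$-values of independent $N(\mu',1)$ statistics, with $\mu'$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Let $V(t)=\#\{i\in\mathcal H_0:p_i\le t\}$ and $S=\sup_{0<t\le1}V(t)/(m_0t)$. Then $1/S$ is the Simes statistic of the nulls, and
\begin{equation}\label{eq:simes}
\P(S>v)\le c_\Sigma/v\qquad(v\ge1).
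\end{equation}
For nonnegative correlations this is the Simes inequality, obtained by applying \cite{BY} to the nulls alone. For arbitrary correlations it is Corollary 3.2 of \cite{Wei}. The idea of bounding an error rate through $S$ is due to Su \cite{Su}, who used it for the FDR.

Fix $u\ge1$ and $\bar\gamma>0$, and write $S_u=\min(S,u)$. We claim that
\begin{equation}\label{eq:link}
\P(\text{null boundary},\ S\le u,\ \gamma\le\bar\gamma)\le\kappa m_0\bar\gamma\,(1+\chi\,\E S_u),
\end{equation}
where $\chi=1$ for SL and Storey$(q)$, and $\chi=2$ for TSSL.

We use the sets $A_\gamma(\cdot)$ and the slopes $\gamma_i$ of Lemmas \ref{lem:win} and \ref{lem:loo}. For a null $i$, let $V_{-i}$ be the null count without $i$, and define
\[
A_i=\{t\in A_{\gamma_i}(p_{-i}):\ t\le1/2,\ V_{-i}(t)+1\le um_0t\}
\]
if $\gamma_i\le\bar\gamma$, and $A_i=\varnothing$ otherwise. This set depends only on $p_{-i}$ and has length at most $\bar\gamma$. On the event in \eqref{eq:link}, the boundary $i$ satisfies $p_i\in A_i$, by Lemma \ref{lem:loo}. By Lemma \ref{lem:gauss}(a),
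\[
\P(p_i\in A_i)\le\kappa\bar\gamma+\kappa\,\E\int_{A_i}\frac{F_i(t)}t\,dt=\kappa\bar\gamma+\kappa\,\E Q_i,\qquad Q_i\coloneqq\int_{A_i}\frac{1\{p_i\le t\}}t\,dt .
\]

The sets $A_i$ differ from one null to another, but the indicator in $Q_i$ lets us pass to a common set. Indeed, if $t\in A_i$ and $p_i\le t$, then $t\in A_{\gamma_i}(p)$ by Lemma \ref{lem:win}(c), and also $V(t)\le m_0tS_u$. Summing over the nulls with $\gamma_i=\gamma$ gives
\[
\sum_{i:\gamma_i=\gamma}Q_i\le1\{\gamma\le\bar\gamma\}\int_{A_\gamma(p)}\frac{V(t)}t\,1\{V(t)\le m_0tS_u\}\,dt\le m_0\bar\gamma S_u .
\]
For SL there are no other nulls. For Storey$(q)$ the others have $p_i>\bar t$, so $Q_i=0$.

For TSSL the others have $p_i\le\tau_1$, so there are at most $V(\tau_1)$ of them. Every $t\in A_{\gamma_i}(p)$ is at least $\tau_1$, by Lemma \ref{lem:win}(b,d). The integrand of $Q_i$ is therefore at most $m_0S_u/V(\tau_1)$, and these terms also sum to at most $m_0\bar\gamma S_u$. This proves \eqref{eq:link}.

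Now take $\bar\gamma=q/m$ for SL, and $\bar\gamma=2q/m_0$ for the other two procedures. Let $a=c_\Sigma\kappa m_0\bar\gamma$, which we may assume is below $1$, and let $u=c_\Sigma/a$. For the adaptive procedures, $S\le u$ implies $V(q)\le m_0/2$. At least $m_0/2$ of the $p$-values then exceed $q$, and so $\gamma\le\bar\gamma$. By \eqref{eq:simes},
\[
\P(S>u)\le a,\qquad \E S_u\le c_\Sigma\{1+\log(1/a)\}.
\]
Hence $\bFDR\le2a+\chi a\{1+\log(1/a)\}\le\chi\Gamma(a)$. \qed

\subsection{Proof of Proposition \ref{prop:log}}

Let $\gamma=q/m$. If the null $i$ is the boundary, then $p_i$ lies in $A=A_\gamma(p_{-i})\cap(0,1/2]$, which has length at most $\gamma$. In the notation of Lemma \ref{lem:gauss}, we have $f_i(t)\le\tilde f_i(0)+\int_0^{z(t)}(\tilde f_i')_+$. Integrating over $A$ and taking expectations gives
\[
\P(p_i\in A)\le\gamma+\kappa'\int_0^\infty\min\{\gamma,\Pb(x)\}\,dx=\gamma+\kappa'\phi(z(\gamma)).
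\]
The ratio $\phi(z(\gamma))/\gamma$ is the mean of a standard normal conditioned to exceed $z(\gamma)$. Jensen's inequality, applied to the moment generating function, bounds it by $\sqrt{2\log(1/\gamma)}$. Summing over the nulls finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:asy}}

We show that a null boundary statistic lies, with high probability, in a deterministic interval of vanishing length. Lemma \ref{lem:window} then applies.

Let $F_m$ be the empirical cdf of the $p$-values, $F=\E F_m$ and $f=F'$. Since
\[
f(\Pb(x))=\frac1m\sum_ie^{\mu_ix-\mu_i^2/2},
\]
the density $f$ is nonincreasing and $h(x)\coloneqq\log f(\Pb(x))$ is convex. Put $\delta=(\log m)^{-2}$, $t_m=\|\Sigma\|\delta^{-7}/m$ and $t_m'=t_m/\delta$. Both $t_m$ and $t_m'$ equal $m^{-1+o(1)}$.

\paragraph{Step 1: a regular event.} For square-integrable functions $g_i$,
\[
\operatorname{Var}\sum_ig_i(X_i)\le\|\Sigma\|\sum_i\operatorname{Var}g_i(X_i).
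\]
This standard bound follows by expanding in Hermite polynomials, because each entrywise power of $\Sigma$ has norm at most $\|\Sigma\|$ by the Schur product theorem.

Call the numbers $e^{-k\delta^2}\ge t_m$, for $k=0,1,\dots$, \emph{grid points}. Let $\mathcal E$ be the event that $\|F_m-F\|_\infty\le\delta$, that every null $p$-value exceeds $\delta/m$, and that
\[
|F_m(J)-F(J)|\le\delta\{F(J)+|J|\}
\]
for every cell $J$ between consecutive grid points. By Chebyshev's inequality, the last condition fails with probability at most $\sum_J\|\Sigma\|/(m\delta^2|J|)=O(\delta)$. The first condition follows from Chebyshev's inequality at $O(1/\delta)$ quantiles of $F$, and the second from a union bound. So $\P(\mathcal E)\to1$.

On $\mathcal E$ we have $1-F_m(t)\ge\pi_0(1-t)-\delta$. The level $\ell=m\gamma$ is therefore bounded away from $0$ and $\infty$. Moreover $\gamma\le\bar\gamma$ for a deterministic $\bar\gamma$ such that $m_0\bar\gamma$ equals the bound claimed in the theorem.

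Next, $1-F(t)\ge(t_0-t)f(t_0)$ for $t<t_0<1$. On $\mathcal E$, up to $o(1)$, the product $\ell f(t_0)$ is thus at most $q/t_0$ for SL, $q/(t_0-q)$ for TSSL, and $q(1-\lambda)/(t_0-\lambda)$ for Storey$(\lambda)$. Since $q<1/2$, we can fix $t_0<1$ and $c>0$ such that
\begin{equation}\label{eq:anchor}
\ell f(t_0)\le e^{-2c}\quad\text{on }\mathcal E,\text{ for large }m.
\end{equation}

\paragraph{Step 2: the density at the threshold.} Write $\tilde\tau=\max(\tau,t_m')$. On $\mathcal E$,
\begin{align}
\ell f(e^{-2\delta}\tau)&\ge1-O(\delta)&&\text{if }\tau\ge t_m',\label{eq:left}\\
\ell f(e^{2\delta}\tilde\tau)&\le1+O(\delta)&&\text{if }e^{2\delta}\tilde\tau\le\bar t.\label{eq:right}
\end{align}
For \eqref{eq:left}, let $u$ be a grid point in $[e^{-2\delta}\tau,e^{-\delta}\tau]$, and let $u'$ be the smallest grid point at least $\tau$. The optimality of $\tau$ gives
\[
\tau-u\le\ell F_m((u,u'])\le\ell\{(1+\delta)f(u)+\delta\}(u'-u),
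\]
and $(u'-u)/(\tau-u)=1+O(\delta)$. For \eqref{eq:right}, let $u$ be the smallest grid point at least $\max(\tau,t_m)$, and let $u'$ be a grid point in $[e^\delta\tilde\tau,e^{2\delta}\tilde\tau]$. Then
\[
u'-\tau\ge\ell F_m((u,u'])\ge\ell\{(1-\delta)f(u')-\delta\}(u'-u),
\]
and $(u'-\tau)/(u'-u)=1+O(\delta)$. Both claims now follow from the monotonicity of $f$.

\paragraph{Step 3: the threshold barely varies.} Take two outcomes in $\mathcal E$, with levels $\ell,\ell'$ and truncated thresholds $\tilde\tau\le\tilde\tau'$. We claim that
\begin{equation}\label{eq:width}
z(\tilde\tau)-z(\tilde\tau')=O\big((\delta+|\ell-\ell'|)\sqrt{\log m}\big).
\end{equation}
Thresholds are at most $2q<1$, so multiplying one by $e^{O(\delta)}$ changes its $z$-value by $O(\delta)$. We may therefore assume that $a\coloneqq e^{2\delta}\tilde\tau$ is less than $b\coloneqq e^{-2\delta}\tilde\tau'$. By \eqref{eq:anchor}--\eqref{eq:right},
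\[
h(z(a))-h(z(b))=O(\delta+|\ell-\ell'|),\qquad h(z(b))-h(z(t_0))\ge c .
\]
The second inequality forces $z(t_0)<z(b)$. By convexity, the slope of $h$ to the right of $z(b)$ is at least $c/\{z(b)-z(t_0)\}$. Since $z(b)=O(\sqrt{\log m})$, this proves \eqref{eq:width}.

For SL we have $\ell=\ell'$, and for Storey$(\lambda)$ we have $|\ell-\ell'|=O(\delta)$. For TSSL, applying \eqref{eq:width} to the first stage shows that $\tau_1$ varies by $O(\delta\sqrt{\log m})$ over $\mathcal E$. The maximum value $qR_1/m-\tau_1$ varies by at most $2\delta$. So $R_1/m$, and with it $\ell$, varies by $O(\delta\sqrt{\log m})$. In all three cases, $z(\tilde\tau)$ varies by $O(\delta\log m)=o(1)$.

Finally, suppose that on $\mathcal E$ the boundary is null and $\tau\ne\tilde\tau$. Then $\delta/m<\tau<t_m'$. Since $\phi(x)/\Pb(x)\ge x$,
\[
0\le z(\tau)-z(\tilde\tau)\le\frac{\log(mt_m'/\delta)}{z(t_m')}=O\Big(\frac{\log\|\Sigma\|+\log\log m}{\sqrt{\log m}}\Big)=o(1).
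\]
On $\mathcal E$, a null boundary statistic therefore lies in a deterministic interval of length $o(1)$. Lemma \ref{lem:window} gives $\bFDR\le m_0\bar\gamma\{1+o(1)\}+\P(\mathcal E^c)$. \qed

\subsection{Technical Lemmas}\label{sec:lemmas}

The identity in the first lemma is an elementary case of Abel's addition theorem.

\begin{lemma}\label{lem:identity}
Let $W\ne0$, let the $\xi_j$ be distinct, and let $|W|<y<\min_j\xi_j$. Each equation $u\xi_j\pm\sqrt{1-u^2}\,W=y$ has a unique solution $u_j^\pm\in(0,1)$. Define
\[
a^\pm(y)=\log(y\mp W),\qquad b_j(y)=2\log(y+\xi_j),\qquad c_j^\pm(y)=\log\frac{u_j^\pm}{1+u_j^\pm}.
\]
\begin{enumerate}
\item[(a)] For every $j$, we have $a^++a^-=b_j+c_j^++c_j^-$.
\item[(b)] Take $a^+$, $a^-$ and, for each $j$, at most two of $b_j,c_j^+,c_j^-$. The derivatives of these functions are linearly independent on every subinterval.
\end{enumerate}
\end{lemma}

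\begin{proof}
Let $R_j^2=\xi_j^2+W^2$. The line $u\xi_j+wW=y$ meets the unit circle at the two points
\[
u_j^\pm=\frac{y\xi_j\mp W\sqrt{R_j^2-y^2}}{R_j^2},\qquad w_j^\pm=\frac{yW\pm\xi_j\sqrt{R_j^2-y^2}}{R_j^2}.
\]
Since $w_j^+w_j^-=(y^2-\xi_j^2)/R_j^2<0$, we have $w_j^+>0>w_j^-$. The $u_j^\pm$ are the roots of $Q(u)=R_j^2u^2-2y\xi_ju+y^2-W^2$, so both are positive. Part (a) follows from
\[
\frac{u_j^+u_j^-}{(1+u_j^+)(1+u_j^-)}=\frac{Q(0)}{Q(-1)}=\frac{(y-W)(y+W)}{(y+\xi_j)^2}.
\]

For (b), write $(c_j^\pm)'=A_j\pm B_j\sqrt{R_j^2-y^2}$ with rational functions $A_j,B_j$. As $y\downarrow|W|$, exactly one of $u_j^\pm$ tends to zero. So $c_j^+-c_j^-$ is not constant, and $B_j\ne0$.

Suppose that a linear combination of the derivatives vanishes on an interval. Continuing it analytically around $y=R_j$ changes the sign of the $j$th square root and nothing else. Hence $c_j^+$ and $c_j^-$ have the same coefficient. By (a), the combination is then a rational function. Its residue at $-\xi_j$ shows that $b_j$ has that coefficient too. One of these three functions was omitted, so all three coefficients are zero. The residues at $\pm W$ then show that the coefficients of $a^\pm$ are zero.
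\end{proof}

For a finite list $x$ of points in $(0,1]$, let $B_x(t)=\gamma\,\#\{j:x_j\le t\}-t$ on $[0,\bar t]$, and let $\tau_\gamma(x)$ be its largest maximizer. Define
\[
A_\gamma(x)=\big\{t\in(0,\bar t]:\ B_x(t)>B_x(t')\text{ for all }t'\in(t,\bar t],\ \ B_x(t)\ge\max B_x-\gamma\big\}.
\]
Parts (a) and (b) of the next lemma are a form of Lemma 2 in \cite{SXF}. The last claim of (d) corresponds to Lemma 7.1 in \cite{MX}.

\begin{lemma}\label{lem:win}
\begin{enumerate}
\item[(a)] If $\tau_\gamma(x,t)=t$, then $t\in A_\gamma(x)$.
\item[(b)] $A_\gamma(x)$ has length at most $\gamma$ and is contained in $[\tau_\gamma(x),\bar t]$.
\item[(c)] If $t\in A_\gamma(x)$ and $u\le t$, then $t\in A_\gamma(x,u)$.
\item[(d)] $\tau_\gamma(x)$ is nondecreasing in $\gamma$. Also $\tau_\gamma(x)\le\tau_\gamma(x,u)$, with equality if $u>\tau_\gamma(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appending a point $u$ adds $\gamma1\{t\ge u\}$ to $B_x(t)$, which gives (a) and (c).

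For (b), $B_x$ is injective on $A_\gamma(x)$ and maps it into an interval of length $\gamma$. It has slope $-1$ between its finitely many jumps, so it preserves the length of this set. Any $t<\tau_\gamma(x)$ violates the strict inequality in the definition.

For (d), adding a nondecreasing function to the objective cannot decrease the largest maximizer. Removing a point that lies beyond the maximizer lowers the objective only to the right of the maximizer.
\end{proof}

\begin{lemma}\label{lem:loo}
Each procedure has $\tau\le2q$. There are slopes $\gamma_i$, depending only on $p_{-i}$, such that $\gamma_i\le\gamma$ and $p_i\in A_{\gamma_i}(p_{-i})$ whenever $i$ is the boundary. For SL, $\gamma_i=\gamma$. For Storey$(\lambda)$, $\gamma_i=\gamma$ when $p_i\le q$. For TSSL, $\gamma_i\ge q/m$, and $\gamma_i=\gamma$ when $p_i>\tau_1$.
\end{lemma}

\begin{proof}
SL and Storey$(\lambda)$ have $\tau\le q$. For TSSL, optimality gives $\tau-\tau_1\le\gamma(m-R_1)\le q$.

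For SL take $\gamma_i=q/m$. For Storey$(\lambda)$, omit $p_i$ from the count that defines $\gamma$. The claims then follow from Lemma \ref{lem:win}(a).

For TSSL, take
\[
\gamma_i=\frac{q}{m-\#\{j\ne i:p_j\le\tau_{q/m}(p_{-i})\}}.
\]
By Lemma \ref{lem:win}(d), $q/m\le\gamma_i\le\gamma$, and $\gamma_i=\gamma$ if $p_i>\tau_1$. Suppose that $i$ is the boundary, so that $p_i\ge\tau_1$. If $p_i=\tau_1$, then $p_i=\tau_{q/m}(p)\le\tau_{\gamma_i}(p)\le\tau_\gamma(p)=p_i$. In either case $\tau_{\gamma_i}(p)=p_i$, and Lemma \ref{lem:win}(a) applies.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $i\in\mathcal H_0$, let $f_i$ and $F_i$ be the conditional density and cdf of $p_i$ given $p_{-i}$. Put $\tilde f_i(x)=f_i(\Pb(x))$ and $\kappa'=\sqrt{(\kappa^2-1)/(2\pi)}$.
\begin{enumerate}
\item[(a)] For $t\le1/2$, we have $f_i(t)\le\kappa\max\{1,F_i(t)/t\}$.
\item[(b)] For every $x$, we have $\E\tilde f_i(x)=1$ and $\E(\tilde f_i'(x))_+\le\kappa'$.
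\end{enumerate}
\end{lemma}

\begin{proof}
Given $X_{-i}$, the statistic $X_i$ is $N(r\zeta,\sigma^2)$, where $\sigma\ge1/\kappa$, $r=\sqrt{1-\sigma^2}$, and $\zeta$ is standard normal. With $x=z(t)$ and $y=(x-r\zeta)/\sigma$, we have $F_i(t)=\Pb(y)$ and $f_i(t)=\phi(y)/\{\sigma\phi(x)\}$. If $y\ge x\ge0$, then $f_i(t)\le1/\sigma$. If $y<x$, then $f_i(t)\le F_i(t)/(\sigma t)$, because $\phi/\Pb$ is increasing. This proves (a).

For (b), the symmetry of the bivariate normal density gives
\[
\phi(\zeta)\tilde f_i(x)=\sigma^{-1}\phi\big((\zeta-rx)/\sigma\big).
\]
The right side integrates to $1$ over $\zeta$. The positive part of its $x$-derivative integrates to $r\phi(0)/\sigma\le\kappa'$.
\end{proof}

The proof of the last lemma uses a density version of inequality (3.6) in \cite{Wei}.

\begin{lemma}\label{lem:window}
For each procedure, and any deterministic $\bar\gamma>0$ and $a\le b$,
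\[
\P\big(\text{null boundary},\ \gamma\le\bar\gamma,\ z(\tau)\in[a,b]\big)\le m_0\bar\gamma\{1+\kappa'(b-a)\}.
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:loo} and \ref{lem:win}(b), each null $i$ contributes at most $\bar\gamma\,\E\sup_{[a,b]}\tilde f_i$. The supremum is at most $\tilde f_i(a)+\int_a^b(\tilde f_i')_+$. Now apply Lemma \ref{lem:gauss}(b).
\end{proof}

\end{document}
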